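# A near-optimal iterative method for a class of block $s$-by-$s$ linear systems with non-normal coupling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: The optimal convergence factor of the modified symmetric successive overrelaxation (MSSOR) method is known for the block two-by-two form of a complex symmetric system. We extend this optimization to $I_s\otimes W+C\otimes T$ with a real $s\times s$ matrix $C$, and from two relaxation parameters to all methods that linearly combine real solves with $W$ and products with $W$ and $T$. Here $W$ is symmetric positive definite, $T$ is symmetric, $\rho(W^{-1}T)\le1$, and arithmetic is exact. Suppose that $C$ and $(I+\mu C)^{-1}$, $-1\le\mu\le1$, have norm at most $\kappa$. We prove that the worst-case number of solves needed for a small relative residual $\varepsilon=e^{-L}$ equals an explicit quantity $\Lambda_\varepsilon(C)$, up to $O(\Lambda_\varepsilon(\log L)/L+L)$. The constant depends only on $\kappa$, and $C$ may be non-normal or defective. A family with $s=4$ shows that the term $L$ cannot be removed. We also give the optimal convergence factor for each fixed $C$. For $m$ time steps with fixed damping, each a block two-by-two system, $O(m+L)$ solves suffice, whereas step-by-step MSSOR uses order $mL$.

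**KEYWORDS**: MSSOR method, optimal convergence factor, non-normal coupling, lower bound

**MSC2010**: 65F10

## INTRODUCTION

This paper concerns the block linear system
$$\mathbf Ax\equiv(I_s\otimes W+C\otimes T)x=b,\tag{1}$$
where $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite, and $C\in\mathbb R^{s\times s}$. A scalar can be moved from $T$ to $C$, so we assume $\rho(W^{-1}T)\le1$. We call $C$ *admissible* if it has no real eigenvalue of modulus at least one. This holds exactly when (1) is nonsingular for all such $W$ and $T$.

For $C=\rho J$, where $\rho>0$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, (1) is the real form of a system with matrix $W+i\rho T$. Salkuyeh et al [2] applied SOR to it, Liang and Zhang [3] applied SSOR, and Xie and Ma [1] introduced the two-parameter MSSOR method. Their iterations can be implemented with two real solves, and the optimal factor is
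$$q^2=1-\frac{2}{1+\sqrt{1+\rho^2}},\qquad q=\frac{\rho}{1+\sqrt{1+\rho^2}},\tag{2}$$
when $\rho(W^{-1}T)=1$. Theorem 2 of Ref. 1 prints the smallest eigenvalue where (2) has the spectral radius. This needs correction, since equation (9) there is the eigenvalue equation of Ref. 2 with parameter $\omega+\tau-\omega\tau$. For positive semidefinite $T$, Hezari et al [4] obtained a factor below $3-2\sqrt2$ by a rotation. A rotation only changes $W$, $T$ and $\rho$, so it is covered by (1).

Larger matrices $C$ arise in time discretization and are typically non-normal. The preconditioners of Smears [5] and Southworth et al [6] iterate on all blocks or pairs of blocks, and their estimates give at best $O(s\log(1/\varepsilon))$ real solves. Batakci and Wilber [7] treat related Sylvester equations by ADI. For diagonal $C$, (1) is a family of shifted systems with unrelated right-hand sides [8, 9]. The closest earlier idea is that of Osborn [8], who reduces distinct shifts to one common right-hand side by interpolation. He also observes that this vector can become very large. Lower bounds for a single system are given in Refs. 10 and 11.

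We ask how many solves (1) requires. Let $b_1,\dots,b_s$ be the blocks of $b$. A *span method with $N$ solves* computes $y_0,\dots,y_{N-1}\in\mathbb R^n$ with
$$Wy_j\in\operatorname{span}_{\mathbb R}\{b_1,\dots,b_s,\ Wy_i,\ Ty_i\ (i<j)\},$$
and returns a vector $x$ whose blocks lie in the real span of the $y_j$. The coefficients may depend on all the data. This class contains MSSOR and Krylov methods preconditioned by solves with $W$, started from zero.

Residuals are measured in the $W^{-1}$-norm, taken blockwise and denoted by $\|\cdot\|_*$. Let $N_\varepsilon(C)$ be the least $N$ such that, for all $n,W,T,b$, some span method with $N$ solves gives $\|b-\mathbf Ax\|_*\le\varepsilon\|b\|_*$.

The function $\gamma(\lambda)=-\lambda/(1+\sqrt{1-\lambda^2})$ maps the complement of $\Sigma=(-\infty,-1]\cup[1,\infty)$ conformally onto the unit disc. Put $G=\gamma(C)$ and $g(\zeta)=\log(1/|\zeta|)$. With $\sigma_1\ge\dots\ge\sigma_s$ denoting singular values, define
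$$\Phi_\varepsilon(\zeta)=\log|\det(I-\zeta G)|-\sum_{j=1}^s\log\max\{\sigma_j(\zeta I-G),\varepsilon\},\qquad
\Lambda_\varepsilon=\sup_{0<|\zeta|<1}\frac{\Phi_\varepsilon(\zeta)}{g(\zeta)}.$$
Write $L=\log(1/\varepsilon)$ and $\Delta=\Lambda_\varepsilon(\log L)/L$. Our main result, Theorem 2, assumes
$$\|C\|\le\kappa,\qquad\|(I+\mu C)^{-1}\|\le\kappa\quad(-1\le\mu\le1),\tag{3}$$
and states that, for small $\varepsilon$,
$$\Lambda_\varepsilon-c\Delta\le N_\varepsilon(C)\le\Lambda_\varepsilon+c(\Delta+L).$$
The constant depends only on $\kappa$. In particular it does not depend on $s$ or on the eigenvectors of $C$. Theorem 1 gives the exact limiting factor for fixed $C$ and contains (2).

## THE SR ITERATIVE METHOD

The definition of $G$ gives $C(I+G^2)=-2G$. Hence
$$I+\mu C=\zeta^{-1}(\zeta I-G)(I-\zeta G)(I+G^2)^{-1},\qquad\mu=\tfrac12(\zeta+\zeta^{-1}).\tag{4}$$
The following single-recurrence (SR) method feeds all blocks of $b$ into one Chebyshev recurrence. It combines the reduction of Ref. 8 with the link between SOR and Chebyshev polynomials due to Golub and Varga [12].

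**Algorithm 1** (SR method)

Step 1: Input $G$, $d\in\mathbb R^s$ and $F=[f_0,\dots,f_{N-1}]\in\mathbb R^{s\times N}$. Set $x^0=0$, $y_{-1}=y_{-2}=0$ and $j=0$.

Step 2: Solve $Wy_j=(f_j^{\mathrm T}\otimes I)b+2Ty_{j-1}-Wy_{j-2}$.

Step 3: Set $x^{j+1}=x^j+(I+G^2)G^jd\otimes y_j$.

Step 4: Increase $j$ by one. If $j<N$, return to Step 2.

**Lemma 1** *Let $C(I+G^2)=-2G$ and $\Pi=\sum_{j<N}G^jdf_j^{\mathrm T}$. Then*
$$(\Pi\otimes I)b-\mathbf Ax^N=G^Nd\otimes w-G^{N+1}d\otimes w',$$
*where $w=2Ty_{N-1}-Wy_{N-2}$ and $w'=Wy_{N-1}$ have $*$-norm at most $(N+1)^{3/2}\|F\|\|b\|_*$.*

*Proof*: The matrix $\mathbf A$ maps the increment in Step 3 to
$$G^jd\otimes Wy_j-2G^{j+1}d\otimes Ty_j+G^{j+2}d\otimes Wy_j.$$
Summing and using Step 2 gives the identity. With $p_i=(f_i^{\mathrm T}\otimes I)b$, we have $Wy_j=\sum_{i\le j}U_{j-i}(TW^{-1})p_i$ and $w=\sum_{i<N}U_{N-i}(TW^{-1})p_i$. Here $U_j$ is the Chebyshev polynomial of the second kind. The matrix $TW^{-1}$ is self-adjoint for the $*$-norm, and $|U_j|\le j+1$ on $[-1,1]$. Finally, $\sum_i\|p_i\|_*\le\sqrt N\|F\|\|b\|_*$. □

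## THE OPTIMAL PARAMETERS OF SR METHOD

Unless stated otherwise, $c$ denotes positive constants that depend only on $\kappa$. Every admissible $C$ satisfies (3) for some $\kappa$. We write $\operatorname{vol}M$ for the product of the singular values of a rectangular matrix $M$.

**Lemma 2** *Assume (3). There are $r<1$ and $\varepsilon_0\le e^{-3}$, depending only on $\kappa$, with the following properties.*

(i) *The spectrum of $G$ lies in $|\zeta|<r$. The matrices $G$, $(I+G^2)^{-1}$, $(\zeta I-G)^{-1}$ for $|\zeta|\ge r$, and $(I-\zeta G)^{-1}$ for $|\zeta|\le1$ have norm at most $c$.*

(ii) *For $\varepsilon\le\varepsilon_0$, the supremum defining $\Lambda_\varepsilon$ may be restricted to $|\zeta|\le r$, and $s\le\Lambda_\varepsilon\le csL$.*

(iii) *For $\varepsilon\le\varepsilon_0$ and $0<|\zeta|\le r$, the number $k(\zeta)$ of singular values of $\zeta I-G$ not exceeding $L\varepsilon$ satisfies*
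$$k(\zeta)\log L+s/L\le c\,\Delta\,g(\zeta).\tag{5}$$

*Proof*: By (3), the resolvent of $C$ has norm at most $2\kappa$ within distance $1/(2\kappa)$ of $\Sigma$ and for $|\lambda|\ge\kappa+1$. On the closure of the remaining region, $|\gamma|\le\theta<1$ with $\theta$ depending only on $\kappa$. Cauchy's formula on its boundary gives $\|f(G)\|\le c\max_{|\zeta|\le\theta}|f(\zeta)|$ for analytic $f$. This proves (i) with $r=(1+\theta)/2$.

For small $\varepsilon_0$ and $r\le|\zeta|\le1$, no singular value is truncated. There
$$\Phi_\varepsilon=-\log|\mathcal B|,\qquad\mathcal B(\zeta)=\frac{\det(\zeta I-G)}{\det(I-\zeta G)}.$$
Since $G$ is real, $\mathcal B$ is a Blaschke product. Thus $\Phi_\varepsilon$ and $g$ are harmonic in this annulus and vanish on the unit circle. By the maximum principle, their ratio in the annulus is at most its maximum on $|\zeta|=r$. The mean of $\Phi_\varepsilon$ on that circle is $s\log(1/r)$, and $\Phi_\varepsilon\le s(L+\log2)$ everywhere. This proves (ii).

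By (i), $\Phi_\varepsilon(\zeta)\ge k\log(1/(L\varepsilon))-cs\ge kL/2-cs$. Since $s\le\Lambda_\varepsilon$ and $g(\zeta)\ge\log(1/r)$, we get $k\le c\Lambda_\varepsilon g(\zeta)/L$, and (5) follows. □

**Lemma 3** *Assume (3). Let $0<\varepsilon<1$, $N\ge N_\varepsilon(C)$, $0<|\zeta_0|<1$, $\eta>0$ and $B_0=\zeta_0I-G$. Then*
$$Ng(\zeta_0)\ge\log|\det(I-\zeta_0G)|-\tfrac12\log\det(B_0B_0^*+\eta^2I)-cs\Big(\varepsilon+\frac{\varepsilon^2}{\eta^2}\Big).\tag{6}$$

*Proof*: Let $\nu$ be the Poisson measure of $\zeta_0$ on the unit circle. Let $\mu_l,w_l$ be the nodes and weights of the $(N+1)$-point Gauss rule for the image of $\nu$ under $\mu=\operatorname{Re}\zeta$. Take
$$W=I,\qquad T=\operatorname{diag}(\mu_l)\otimes I_s,\qquad b_j=(\sqrt{w_l})_l\otimes e_j,$$
so that $\|b\|_*^2=s$.

Represent a polynomial row $v(\mu)^{\mathrm T}$ by the vector $(\sqrt{w_l}\,v(\mu_l))_l$. Then $T$ acts as multiplication by $\mu$. The $N$ vectors of a span method are the rows of
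$$Y(\mu)=(I-K_0-\mu K_1)^{-1}Y_0,$$
where $K_0,K_1$ are real and strictly lower triangular and $Y_0$ is a real constant matrix. The output is $K_2Y$ for a real matrix $K_2$. The residual is $E=I-(I+\mu C)K_2Y$, of degree at most $N$. Since the Gauss rule is exact for degree $2N$, a successful method satisfies
$$\int\|E\|_F^2\,d\nu\le s\varepsilon^2.\tag{7}$$

Put $\mu=(\zeta+\zeta^{-1})/2$, $B=\zeta I-G$ and $R=(\zeta^{-1}I-G)(I+G^2)^{-1}K_2Y$. By (4),
$$BR+E=I.\tag{8}$$
For constant $s\times s$ matrices $P_0,P_1,P_2$, we claim that
$$\zeta^N\det(P_0+P_1R+P_2E)\ \text{ is a polynomial in }\zeta.\tag{9}$$
Indeed, the matrix in (9) equals $P_0+P_2+\Xi Y$, where $\Xi$ is a linear combination of $\zeta^{-1},1,\zeta$ with constant matrix coefficients. Its determinant is
$$\det\begin{pmatrix}I-K_0-\mu K_1&-Y_0\\ \Xi&P_0+P_2\end{pmatrix}.$$
Only the first $N$ columns depend on $\zeta$, and each has at most a simple pole at zero. This proves (9).

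Take $P_0=0$, $P_1=B_0$ and $P_2=I$. By (8), the polynomial equals $\zeta_0^N$ at $\zeta_0$. Subharmonicity and the Cauchy–Binet formula give
$$-Ng(\zeta_0)\le\tfrac12\log\det(B_0B_0^*+\eta^2I)+\int\log\operatorname{vol}\begin{pmatrix}R\\E/\eta\end{pmatrix}d\nu.$$
On the unit circle,
$$Q:=\begin{pmatrix}R\\E/\eta\end{pmatrix}B=\begin{pmatrix}I-B^{-1}EB\\EB/\eta\end{pmatrix}.$$
By (7) and Lemma 2(i), $\int\|Q\|_F^2\,d\nu\le s\big((1+c\varepsilon)^2+c\varepsilon^2/\eta^2\big)$. The inequality $\operatorname{vol}Q\le(\|Q\|_F^2/s)^{s/2}$ and Jensen's inequality give
$$\int\log\operatorname{vol}Q\,d\nu\le cs(\varepsilon+\varepsilon^2/\eta^2).$$
Finally, $|\det B|=|\det(I-\zeta G)|$ on the circle, so $\int\log|\det B|\,d\nu=\log|\det(I-\zeta_0G)|$. This gives (6). □

**Theorem 1** *Fix an admissible $C$, and let $m_\lambda$ be the geometric multiplicity of its eigenvalue $\lambda$. As $\varepsilon\to0$,*
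$$N_\varepsilon(C)=L\max_\lambda\frac{m_\lambda}{g(\gamma(\lambda))}+O(\log L),$$
*where $g(0)=\infty$ and the constant may depend on $C$. Hence the optimal convergence factor per $s$ solves is*
$$\lim_{\varepsilon\to0}\varepsilon^{s/N_\varepsilon(C)}=\max_\lambda|\gamma(\lambda)|^{s/m_\lambda}.\tag{10}$$
*It is attained by Algorithm 1 with a fixed number of restarts.*

*Proof*: For $\lambda\ne0$, take $\zeta_0=\gamma(\lambda)$ and $\eta=\varepsilon$ in (6). The matrix $B_0$ has $m_\lambda$ zero singular values, so $N_\varepsilon g(\zeta_0)\ge m_\lambda L-O(1)$.

For the upper bound, split $\mathbb R^s$ into real Jordan subspaces $X_{\lambda,i}$ of $C$, where $\operatorname{Im}\lambda\ge0$ and $1\le i\le m_\lambda$. Let $\ell$ be a common multiple of the $m_\lambda$. For $1\le l\le\ell$, let $X_l$ be the sum of the $X_{\lambda,i}$ with $i\equiv l\pmod{m_\lambda}$. Let $\Pi_l$ be the projector onto $X_l$ along the other summands.

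The restriction of $G$ to $X_l$ has a cyclic vector $d_l$. Thus $\Pi_l=\sum_{j<s}G^jd_lf_j^{\mathrm T}$ for suitable $f_j$. Set the remaining $f_j$ to zero.

Perform $\ell$ phases of $k\ge s$ steps each. Suppose that the residual before phase $l$ is $(P\otimes I)\hat b$, where $P$ commutes with $C$. Initially $P=I$ and $\hat b=b$. Apply Algorithm 1 to $\hat b$ with $d=d_l$, and add $(P\otimes I)x^k$ to the iterate. By Lemma 1, the new residual has the same form, with
$$P\leftarrow P(G^k\Pi_l+I-\Pi_l),\qquad\hat b\leftarrow((I-\Pi_l)\otimes I)\hat b+d_l\otimes w-Gd_l\otimes w'.$$
The norm of $\hat b$ grows by at most a factor $O(k^{3/2})$. After $N=k\ell$ solves, $P=G^{N/m_\lambda}$ on $X_{\lambda,i}$. For large $N$, the relative residual is therefore at most $N^{O(1)}\max_\lambda|\gamma(\lambda)|^{N/m_\lambda}$. This proves the upper bound. □

**Remark 1** For $C=\rho J$ we have $G=-qJ$, and (10) is (2). With $d=e_1$, Algorithm 1 is then SOR with parameter $1-q^2$. Thus no span method improves the worst-case MSSOR factor for a single two-by-two system. If $C$ is skew-symmetric with simple eigenvalues and norm $\rho$, (10) gives $q^s$.

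## PERTURBED VARIANT OF THE SR METHOD

The constants in Theorem 1 can be arbitrarily large for non-normal or nearly derogatory $C$. To obtain a uniform result, we perturb $G$ slightly so that one vector generates $\mathbb R^s$ at a controlled cost.

The qualitative form of this idea is Heymann's lemma [13]. Gaussian regularization of determinants is due to Śniady [14]. The next lemma adapts the $\bar\partial$ method for the corona problem [15, 16].

**Lemma 4** *Let $G'$ be real with spectrum in $|\zeta|<r<1$, and let $d\in\mathbb R^s$. Suppose that $M(\zeta)=[\zeta I-G',\,d]$ has smallest singular value at least $\sigma>0$ for $|\zeta|\le r$. Put $V=\operatorname{vol}M$ and*
$$\delta=\frac{2}{1-r}\left(\frac{r^N}{\sigma}\max_{|\zeta|=r}\left|\frac{\det(I-\zeta G')}{\det(\zeta I-G')}\right|+\frac1{\pi\sigma^2}\int_{|\zeta|<r}\frac{|\zeta|^N|\det(I-\zeta G')|}{V(\zeta)}\,dA\right).$$
*If $\delta\,\|[d,G'd,G'^2d,\dots]\|\le1/2$, there is a real $F=[f_0,\dots,f_{N-1}]$ with*
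$$\sum_{j<N}G'^jdf_j^{\mathrm T}=G'^N\tag{11}$$
*and $\|F\|\le2\delta$.*

*Proof*: Put $B=\zeta I-G'$ and $M^+=M^*(MM^*)^{-1}=\binom{X}{y^{\mathrm T}}$. Then $BX+dy^{\mathrm T}=I$ and $\|y\|\le1/\sigma$. The formulas of Cauchy and Stokes give
$$G'^N=\frac1{2\pi i}\oint_{|\zeta|=r}\zeta^NB^{-1}d\,y^{\mathrm T}\,\mathrm d\zeta+\frac1\pi\int_{|\zeta|<r}\zeta^N\bar\partial X\,dA.\tag{12}$$
Since $M$ is holomorphic,
$$\bar\partial M^+=(I-M^+M)\binom I0(MM^*)^{-1}.$$
This matrix has norm at most $\sigma^{-2}$, and its columns lie in $\ker M$. The kernel is spanned by $\binom{\operatorname{adj}(B)d}{-\det B}$, which has norm $V$ by the Cauchy–Binet formula. Hence $\bar\partial X=\operatorname{adj}(B)d\,t^{\mathrm T}$ with $\|t\|\le\sigma^{-2}V^{-1}$.

Let $\mathcal B(u)=\det(uI-G')/\det(I-uG')$ and
$$h_\zeta(u)=\frac{\mathcal B(\zeta)-\mathcal B(u)}{\zeta-u}.$$
As $|\mathcal B|=1$ on the unit circle, the Taylor coefficients of $h_\zeta$ have $\ell^2$-norm at most $2/(1-r)$. Since $\mathcal B(G')=0$,
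$$h_\zeta(G')=\mathcal B(\zeta)B^{-1}=\operatorname{adj}(B)/\det(I-\zeta G').$$
The two outer expressions agree at eigenvalues too, by continuity.

Substitute this in (12), expand $h_\zeta$, and take real parts. We obtain $G'^N=\sum_{j\ge0}G'^jdh_j^{\mathrm T}$ with real vectors $h_j$ and $\|[h_0,h_1,\dots]\|\le\delta$. The terms with $j\ge N$ sum to $G'^N\Xi$, where $\Xi=\sum_{j\ge0}G'^jdh_{N+j}^{\mathrm T}$ has norm at most $1/2$. Now take $f_j^{\mathrm T}=h_j^{\mathrm T}(I-\Xi)^{-1}$. □

The next lemma is a form of the derivative estimates of Kane [17] and Kelley and Meka [18]. We include a proof.

**Lemma 5** *Let $\psi\ne0$ be a real polynomial of degree at most $D\ge1$ in $m$ variables, and let $u$ be a standard Gaussian vector. With probability at least $3/4$, $\psi$ has no complex zero within distance $(16m^{3/2}D^3)^{-1}$ of $u$.*

*Proof*: Let $f$ be a real polynomial of degree at most $D$, and fix all variables except $u_i$. If $|\partial_if|>t|f|$, then $u_i$ is within $D/t$ of one of at most $D$ complex roots. This has probability at most $D^2/t$.

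Now let $f$ be vector-valued, and let $\xi$ be an independent standard Gaussian vector. If $\|\partial_if\|>t\|f\|$, then $|\xi^{\mathrm T}\partial_if|>t|\xi^{\mathrm T}f|$ with conditional probability at least $1/2$, by reflection symmetry. So the vector event has probability at most $2D^2/t$.

Apply this with $t=8mD^3$ to each $i$ and each derivative tensor $\nabla^j\psi$, $j<D$. With probability at least $3/4$, we have $\psi(u)\ne0$ and $\|\nabla^j\psi(u)\|_F\le(\sqrt m\,t)^j|\psi(u)|$ for all $j$. For complex $h$ with $\|h\|\le1/(2\sqrt m\,t)$, Taylor's formula then gives
$$|\psi(u+h)-\psi(u)|\le(e^{1/2}-1)|\psi(u)|<|\psi(u)|.\qquad\square$$

From now on, $\Gamma=[\Gamma_0,v]\in\mathbb R^{s\times(s+1)}$ has independent $N(0,1/s)$ entries.

**Lemma 6** *Let $B\in\mathbb C^{s\times s}$, $L\ge1$ and $0<\eta\le\varepsilon/30$. Suppose that exactly $k$ singular values $\sigma_j$ of $B$ are at most $L\varepsilon$. Then $V=\operatorname{vol}([B,0]+\eta\Gamma)$ satisfies*
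$$\mathbb E\big[V^{-1}\mathbf 1_{\|\Gamma\|\le10}\big]\le e^{2s/L}\Big(\frac{5\sqrt L}{\eta}\Big)^k\prod_{j\le s-k}\sigma_j^{-1}.$$

*Proof*: Let $[U_1,U_2]$ be the unitary matrix of left singular vectors, with $U_2$ belonging to the $k$ small singular values. By Takagi's factorization [19], we can change the orthonormal basis $U_2$ of its range so that $U_2^{\mathrm T}U_2$ is diagonal and nonnegative. Writing $U_2=A_1+iA_2$, we then have $A_1^{\mathrm T}A_2=0$ and $A_1^{\mathrm T}A_1\succeq I/2$.

Complete $O_2=A_1(A_1^{\mathrm T}A_1)^{-1/2}$ to a real orthogonal matrix $O=[O_1,O_2]$. The singular values of $O_2^{\mathrm T}U_2$ are at least $1/\sqrt2$. By the CS decomposition [19], so are those of $O_1^{\mathrm T}U_1$, and at most $k$ of the latter differ from one. Therefore
$$\sigma_{\min}(O_1^{\mathrm T}B)\ge L\varepsilon/\sqrt2,\qquad\operatorname{vol}(O_1^{\mathrm T}B)\ge2^{-k/2}\prod_{j\le s-k}\sigma_j.$$
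If $\|O_1^{\mathrm T}\Gamma\|\le10$, perturbing these $s-k$ rows multiplies their volume by at least $(1-1/(2L))^s\ge e^{-s/L}$.

Condition on $O_1^{\mathrm T}\Gamma$ and append the other $k$ rows one at a time. Each multiplies the volume by $\|P(a+t\xi)\|$. Here $t=\eta/\sqrt s$, $\xi$ is a new real standard Gaussian vector, $a$ is fixed, and $P$ is an orthogonal projector of rank $j=k+1,k,\dots,2$.

Since $\operatorname{Re}P\succeq P/2$, the real-linear map $\xi\mapsto P\xi$ has $j$ singular values at least $1/\sqrt2$. Hence $\|P(a+t\xi)\|\ge t\|a'+\xi'\|/\sqrt2$, with $a'$ fixed and $\xi'$ standard Gaussian in $\mathbb R^j$. A shift cannot increase the Gaussian measure of a centred ball [20], so
$$\mathbb E\|a'+\xi'\|^{-1}\le\mathbb E\|\xi'\|^{-1}\le2/\sqrt j\qquad(j\ge2).$$
The last $k$ rows thus contribute at most $(3/\eta)^k(s^k/k!)^{1/2}$ to the expectation. The inequality $s^k/k!\le L^ke^{s/L}$ completes the proof. □

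The constants $c_0,c_1$ below depend only on $\kappa$ and are fixed in the proof of Theorem 2.

**Algorithm 2** (Perturbed SR method)

Step 1: Set $\eta=\varepsilon/c_0$ and $N=\lceil\Lambda_\varepsilon+c_1(\Delta+L)\rceil$.

Step 2: Draw $\Gamma=[\Gamma_0,v]$, and set $G'=G-\eta\Gamma_0$ and $d=\eta v$.

Step 3: Accept the draw if $\|\Gamma\|\le10$, $G'$ is nonsingular, and (11) has a minimum-norm solution with $\|F\|\le2(N+1)^{-3/2}$. Otherwise return to Step 2.

Step 4: Run Algorithm 1 with the data $G'$, $G'^{-N}d$ and $F$.

**Theorem 2** *For every $\kappa\ge1$ there are $c,\varepsilon_0>0$ such that, for all $s$, all $C$ satisfying (3) and all $0<\varepsilon\le\varepsilon_0$,*
$$\Lambda_\varepsilon-c\,\frac{\log L}{L}\Lambda_\varepsilon\ \le\ N_\varepsilon(C)\ \le\ \Lambda_\varepsilon+c\Big(\frac{\log L}{L}\Lambda_\varepsilon+L\Big).\tag{13}$$
*Algorithm 2 achieves the upper bound. Each draw is accepted with probability at least $1/4$, and an accepted draw gives relative residual at most $\varepsilon$ for all $W,T,b$ as in (1).*

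*Proof*: *Lower bound.* Let $0<|\zeta_0|\le r$, and take $\eta=\sqrt L\,\varepsilon$ in (6). If $\sigma_j>L\varepsilon$, then $\sigma_j^2+\eta^2\le(1+1/L)\sigma_j^2$. Otherwise $\sigma_j^2+\eta^2\le2L^2\varepsilon^2$. Hence, by (5),
$$N_\varepsilon g(\zeta_0)\ge\Phi_\varepsilon(\zeta_0)-c\big(k(\zeta_0)\log L+s/L\big)\ge\Phi_\varepsilon(\zeta_0)-c\Delta g(\zeta_0).$$
Divide by $g(\zeta_0)$ and apply Lemma 2(ii).

*An accepted draw is accurate.* For small $\varepsilon_0$ and $\|\Gamma\|\le10$, Lemma 2(i) also holds for $G'$, with a larger $c$. The matrix $C'=-2G'(I+G'^2)^{-1}$ then satisfies $\|C'-C\|\le c\eta$ and $\|(I+\mu C')^{-1}\|\le2\kappa$ on $[-1,1]$.

Let $\mathbf A'=I\otimes W+C'\otimes T$. By (11), the data in Step 4 have $\Pi=I$. Lemma 1 gives
$$\|b-\mathbf A'x\|_*\le c\|d\|\|b\|_*\le c\eta\|b\|_*.$$
Consequently $\|(I\otimes W)x\|_*\le c\|b\|_*$, and so $\|b-\mathbf Ax\|_*\le c\eta\|b\|_*$. This constant does not depend on $c_0\ge30$. Fix $c_0$ so that $c\eta\le\varepsilon$.

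*Probability of acceptance.* Put $M(\zeta)=[\zeta I-G,0]+\eta\Gamma=[\zeta I-G',d]$. We exclude three events, each of probability at most $1/4$.

First, $\mathbb E\|\Gamma\|\le1+\sqrt{(s+1)/s}<5/2$ by Gordon's bound [21]. Thus $\|\Gamma\|\le10$ outside an event of probability at most $1/4$.

Second, consider
$$\psi(\Gamma)=\det[v,G'v,\dots,G'^{s-1}v].$$
This is a nonzero real polynomial of degree at most $s^2$ in at most $2s^2$ variables. It vanishes at every complex $\Gamma$ for which some $M(\zeta)$ loses rank, because a left null vector of $M(\zeta)$ annihilates every $G'^jv$. By Lemma 5, with probability at least $3/4$ it has no zero within Frobenius distance $1/(50s^{10})$ of $\Gamma$. Any $M(\zeta)$ can be made rank deficient by a change of Frobenius norm $\sigma_{\min}(M(\zeta))$. It follows that
$$\sigma_{\min}(M(\zeta))\ge\sigma:=\eta/(50s^{10})\qquad\text{for all }\zeta.$$

Third, when $\|\Gamma\|\le10$, Lemma 2(i) gives
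$$|\det(I-\zeta G')|\le e^{cs/L}|\det(I-\zeta G)|\quad(|\zeta|\le r),$$
$$|\det(\zeta I-G')|\ge e^{-cs/L}|\det(\zeta I-G)|\quad(|\zeta|=r).$$
By Lemma 6 and (5), for $0<|\zeta|\le r$,
$$\mathbb E\left[\frac{|\det(I-\zeta G')|}{V(\zeta)}\mathbf 1_{\|\Gamma\|\le10}\right]\le e^{\Phi_\varepsilon(\zeta)+c(k(\zeta)\log L+s/L)}\le|\zeta|^{-\Lambda_\varepsilon-c\Delta}.$$
By Fubini's theorem and Markov's inequality, outside a further event of probability at most $1/4$,
$$\int_{|\zeta|<r}|\zeta|^{\Lambda_\varepsilon+c\Delta}\,\frac{|\det(I-\zeta G')|}{V(\zeta)}\,dA\le4\pi.$$

Outside these three events, and for $c_1\ge c$, the number $\delta$ of Lemma 4 satisfies
$$\delta\le c\,s^{20}\varepsilon^{-2}\,r^{N-\Lambda_\varepsilon-c\Delta}.$$
We have $\Delta+L\ge s/L+L\ge\log s$ and $N+1\le cc_1sL$. Therefore a sufficiently large $c_1$ gives $\delta\le(N+1)^{-3/2}$.

Moreover, $\|G'^j\|\le cr^j$ by Cauchy's formula, so $\|[d,G'd,\dots]\|\le c\eta\le1/2$ for small $\varepsilon_0$. Lemma 4 now supplies the matrix $F$ required in Step 3. Since $G'$ is almost surely nonsingular, the draw is accepted. □

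**Remark 2** For fixed $\kappa$, (13) gives $N_\varepsilon/\Lambda_\varepsilon\to1$ whenever $\varepsilon\to0$ and $L=o(\Lambda_\varepsilon)$. Since $\Lambda_\varepsilon\ge s$, this includes the whole range $L=o(s)$.

## EXAMPLES

The first example shows that non-normal coupling can remove the dependence of the cost per system on the accuracy.

**Example 1** Fix $0<\beta<1$ and $\rho>0$, and consider
$$(W+i\rho T)u_j=\beta Wu_{j-1}+p_j,\qquad j=1,\dots,m,$$
with $u_0=0$ and arbitrary complex $p_j$. These are backward Euler steps for a damped Schrödinger-type equation. Each step is a system of the kind studied in Ref. 1. At the rate (2), solving each to relative residual $\varepsilon$ costs about $mL/\log(1/q)$ solves in total.

Let $Z$ be the $m\times m$ lower shift. Multiplication by $(I-\beta Z)^{-1}$ changes relative residuals by a bounded factor and gives (1) with
$$s=2m,\qquad C=\rho(I-\beta Z)^{-1}\otimes J.$$
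Condition (3) holds with $\kappa=\max\{\rho,1+\beta\}/(1-\beta)$. The eigenvalues $\pm i\rho$ have geometric multiplicity one, so (10) equals $q^{2m}$.

Put $z=(\zeta+\zeta^{-1})/2$, $a_\pm=1\pm i\rho z$, and
$$\phi_0(\zeta)=\log\left|\frac{1+q^2\zeta^2}{\zeta^2+q^2}\right|,\qquad\lambda_*=\max_{|\zeta|<1,\ |a_+|=\beta}\frac{\phi_0(\zeta)}{g(\zeta)}.$$
We prove that, for small $\varepsilon$ and with constants depending only on $\beta$ and $\rho$,
$$N_\varepsilon(C)=\lambda_*m+O\big(m(\log L)/L+L\big).\tag{14}$$

Write $\log_+=\max\{\log,0\}$. Away from the eigenvalues of $G$,
$$\Phi_\varepsilon=m\phi_0-\sum_j\log_+\frac{\varepsilon}{\sigma_j(\zeta I-G)}.$$
By (4), these singular values are within bounded factors of those of the two matrices $\zeta(a_\pm I-\beta Z)$. If $|a_\pm|\ge1$, those of the corresponding matrix are bounded below. If $|a_\pm|<1$, then $|\zeta|$ is bounded below.

For $H=aI-\beta Z$, the finite Neumann series shows that $\|H^{-1}\|$ lies between $1$ and $m$ times
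$$|a|^{-1}\max\{1,\beta/|a|\}^{m-1}.$$
The Gram matrix of the first $m-1$ columns of $H$ has eigenvalues $|a|^2+\beta^2-2|a|\beta\cos(j\pi/m)$. Interlacing gives $\sigma_{m-j}(H)\ge\beta j/m$ for $1\le j<m$. These $m-1$ singular values therefore contribute $O(\varepsilon m)$ to the sum. Uniformly in $\zeta$,
$$\Phi_\varepsilon=m\phi+O(L+\log m+\varepsilon m),\qquad\phi=\phi_0-\sum_\pm\log_+\frac{\beta}{|a_\pm|}.$$

The function $\phi$ extends continuously to the closed disc and vanishes on the unit circle. It is harmonic off the two conjugate curves $|a_\pm|=\beta$ and equals $\phi_0$ on them. The maximum principle gives $\sup\phi/g=\lambda_*$. Enlarge $r$ so that the curves lie in $|\zeta|\le r$. Lemma 2(ii) then gives $\Lambda_\varepsilon=\lambda_*m+O(L+\log m+\varepsilon m)$, and Theorem 2 yields (14).

For instance, let $\rho=1$ and $\beta=1/2$. On the curve, $|a_+a_-|\ge3/4$ and $|\zeta|\le(\sqrt5-1)/2$. The identity
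$$\phi_0=2g+2\log\frac{|1+q^2\zeta^2|}{1-q^2}-\log|a_+a_-|$$
gives $\lambda_*<3.7$, while the point $z=i/2$ gives $\lambda_*>3$. Thus, as $\varepsilon\to0$ with $L=o(m)$, fewer than $3.7$ solves per time step suffice. The rate (2) gives about $1.13L$.

The second example shows that the term $L$ in (13) cannot be replaced by $o(L)$.

**Example 2** Let $D=\operatorname{diag}(1,-1)$ and
$$G_t=\frac12I_4+\begin{pmatrix}0&I_2\\-t^2D&-tJ\end{pmatrix},\qquad C_t=-2G_t(I+G_t^2)^{-1},\qquad\varepsilon=t^3.$$
For small $t>0$, (3) holds with a fixed $\kappa$, and $\gamma(C_t)=G_t$. With $\ell=\log_2(1/t)$, we prove that
$$\Lambda_\varepsilon\le(5+o(1))\ell,\qquad N_\varepsilon(C_t)\ge(6-o(1))\ell\qquad(t\to0).\tag{15}$$

Put $u=\zeta-1/2$ and $P(u)=u^2I+tuJ+t^2D$. Then
$$\begin{pmatrix}I&0\\uI+tJ&I\end{pmatrix}(\zeta I-G_t)\begin{pmatrix}I&0\\uI&I\end{pmatrix}=\begin{pmatrix}0&-I\\P(u)&0\end{pmatrix}.$$
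The diagonal entries of $P$ differ by $2t^2$, so $\|P(u)\|\ge t^2$. Hence $\Phi_\varepsilon\le5\log(1/t)+O(1)$. Outside any fixed neighbourhood of $1/2$, $\Phi_\varepsilon=O(1)$. Together with Lemma 2(ii), this proves the first inequality in (15).

Suppose that $N=\lfloor(6-\alpha)\ell\rfloor$ solves suffice along a sequence $t\to0$, for some fixed $0<\alpha<1$. Use the instance in Lemma 3 with $\zeta_0=1/2$. Write $\lesssim$ for inequalities up to fixed powers of $N$.

The entries of $E$ are Laurent polynomials of degree at most $N$, and $\nu$ is comparable to arc length. So (7) gives $\|E\|\lesssim\varepsilon$ on the unit circle. By (9), every minor of $E$ becomes a polynomial after multiplication by $\zeta^N$. The maximum principle gives, for $|u|\le1/(4N)$,
$$\|E\|\lesssim\varepsilon2^N\le t^{\alpha-3},\qquad|\text{each }2\times2\text{ minor of }E|\lesssim\varepsilon^22^N\le t^\alpha.$$
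On $|u|=1/(4N)$ we have $\|(\zeta I-G_t)^{-1}\|=O(N^2)$. By (8) and the maximum principle, $\|R\|\lesssim t^{\alpha-3}$ throughout this disc.

Let $X(u)$ be the upper right $2\times2$ block of $R$. Multiply (8) by $[uI+tJ,\ I]$ on the left and by $\binom0I$ on the right. This gives
$$I-P(u)X(u)=[uI+tJ,\ I]\,E\binom0I,$$
whose determinant is $o(1)$ by the Cauchy–Binet formula.

Set $\hat P(\xi)=\xi^2I+\xi J+D$ and $\hat X(\xi)=t^2X(t\xi)$. For $|\xi|\le2$, Cauchy's estimate gives $\hat X(\xi)=X_0+o(1)$, where $X_0=\hat X(0)$ is real. Also,
$$1-\operatorname{tr}(\hat P\hat X)+\det\hat P\,\det\hat X=o(1).\tag{16}$$
The polynomial $\det\hat P=\xi^4+\xi^2-1$ has four distinct roots in $|\xi|<2$. At these roots, (16) gives $\operatorname{tr}(\hat PX_0)=1+o(1)$. Since this trace is quadratic in $\xi$,
$$\operatorname{tr}X_0=o(1),\qquad\operatorname{tr}(JX_0)=o(1),\qquad\operatorname{tr}(DX_0)=1+o(1).$$
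Thus the diagonal entries of $X_0$ tend to $1/2$ and $-1/2$, and its off-diagonal entries differ by $o(1)$. As $X_0$ is real, $\det X_0\le-1/4+o(1)$. But (16) at $\xi=0$ gives $\det X_0=o(1)$. This contradiction proves (15).

## CONCLUSIONS

The optimal MSSOR factor is the two-block case of (10). Under condition (3), Theorem 2 determines the worst-case number of solves for an arbitrary real coupling matrix, up to a relative error $O((\log L)/L)$ and an additive term $O(L)$. Example 2 shows that the additive term is needed. Example 1 shows that coupled two-by-two systems can be solved together with asymptotically far fewer solves than one at a time.

The lower bounds concern span methods that solve with the single matrix $W$. The count omits the computation of the parameters and the $O(sn)$ vector operations in each step. All results assume exact arithmetic. The coefficients can be exponentially large, as in Ref. 8, and we make no claim of numerical stability.
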